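\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}

\title{A one-partition proof of the error bound\\ for the local squared Wasserstein-2 method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of Xia and Shen's error bound for the local squared Wasserstein-2 ($W_2$) loss. Their proof rests on the Fournier--Guillin theorem, which is obtained by transporting mass across a hierarchy of scales. We show that one scale is enough. An identity between four points reduces the bias of the empirical squared $W_2$ distance to the cost of matching two samples of midpoints, and this cost is bounded by counting points in a single partition. No convergence theorem for empirical measures is quoted. The argument also makes the constant in the bound explicit and independent of the dimension, and improves its sampling term.
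\end{abstract}

\section{Introduction}
Many models in uncertainty quantification assign a probability distribution, rather than a single value, to each input. Fitting them is difficult because a data set usually contains only one output per input. A common remedy is to pool the outputs of nearby inputs \cite{dombry,benezet}. Xia and Shen \cite{xia} built a loss function on this idea and bounded its expected error in their Theorem~4.3. They later adapted the bound to mixed continuous and categorical outputs \cite{xia2} and to the Sinkhorn divergence \cite{xia3}.

The difficult part of that theorem is the error made when a squared $W_2$ distance is estimated from $k$ samples. In \cite{xia}, it is supplied by the theorem of Fournier and Guillin \cite{fg}. The available proofs of such rates for general bounded distributions, including the short ones, sum over nested partitions or use chaining \cite{dss,fg,wb,kloeckner,chewi}. Divol's short Fourier proof \cite{divol} needs a density bounded above and below. Chizat et al.\ \cite{chizat} obtained faster rates for the squared distance by combining duality, chaining, and Bronshtein's entropy bound for convex functions.

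In this work, we consider the pair of models from \cite{xia}:
\begin{equation}
\bm y(\bm x;\omega)=\bm f(\bm x,\omega)\in\R^d,\qquad
\hat{\bm y}(\bm x;\hat\omega)=\hat{\bm f}(\bm x,\hat\omega)\in\R^d,\qquad \bm x\in D\subseteq\R^n.
\label{models}
\end{equation}
The first generates the data and the second approximates it. The random variables $\omega$ and $\hat\omega$ are unobserved.

We contribute: i) a self-contained proof of \cite[Theorem 4.3]{xia} that uses one partition and no sum over scales, ii) an inequality, valid without regularity assumptions, that bounds the bias of the empirical squared $W_2$ distance by a matching cost between two samples from the \emph{same} distribution, and iii) the value $C=11$, in every dimension, for the unspecified constant of that theorem.

\section{Results}
\subsection{Local squared $W_2$ loss function}
Let $\mu_{\bm x}$ and $\hat\mu_{\bm x}$ be the laws of the two outputs in Eq.~\eqref{models} at a fixed input $\bm x$. Let $\nu$ be the law of the input, and let $\nu^\e$ be the empirical distribution of the observed inputs $\bm x_1,\dots,\bm x_N$. Fix a norm $|\cdot|_x$ on $\R^n$ and a radius $\delta>0$. We write $N(\bm x,\delta)$ for the number of indices $j$ with $|\bm x_j-\bm x|_x\le\delta$. The empirical distributions of $\bm f(\bm x_j,\omega_j)$ and of $\hat{\bm f}(\bm x_j,\hat\omega_j)$ over these indices are $\mu^\e_{\bm x,\delta}$ and $\hat\mu^\e_{\bm x,\delta}$. The loss of \cite{xia} and its population counterpart are
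\begin{equation}
\tilde W^{2,\e}_{2,\delta}(\bm y,\hat{\bm y}):=\frac1N\sum_{i=1}^N W_2^2(\mu^\e_{\bm x_i,\delta},\hat\mu^\e_{\bm x_i,\delta}),
\qquad
\tilde W_2^2(\bm y,\hat{\bm y}):=\int_D W_2^2(\mu_{\bm x},\hat\mu_{\bm x})\,\nu(\mathrm d\bm x).
\label{loss}
\end{equation}
Theorem~\ref{main} bounds their expected absolute difference. A neighborhood of $k$ samples contributes a sampling error of order $k^{-2/(d+4)}$. The orders in \cite{xia} are $k^{-1/4}\log(1+k)^{1/2}$ for $d\le4$ and $k^{-1/d}$ for $d>4$.

\subsection{Reducing the sampling error to one scale}
We outline the idea here; the proof is in Supplement~\ref{proof}. Cut the output space into cells of diameter about $r$. The empirical cell frequencies then have a total error of order $\sqrt{r^{-d}/k}$. Moving a point inside its cell changes a squared distance by order $r$. Balancing these two errors gives $k^{-1/(d+2)}$, which is too slow when $d\ge3$. Earlier proofs recover the loss by using many scales.

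We remove the term of order $r$ instead. Suppose that two pairs $(a,b)$ and $(a',b')$ exchange partners. Expanding the squares and using $4\langle p,q\rangle\le\|p+q\|^2$ gives
\begin{equation}
\|a-b'\|^2+\|a'-b\|^2-\|a-b\|^2-\|a'-b'\|^2
=2\langle a-a',b-b'\rangle
\le 2\Big\|\frac{a+b}2-\frac{a'+b'}2\Big\|^2,
\label{swap}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Thus the exchange adds only $O(r^2)$ to the cost when the two \emph{midpoints} share a cell. Balancing $r^2$ against $\sqrt{r^{-d}/k}$ gives $k^{-2/(d+4)}$, which is fast enough in every dimension.

\section{Discussion}
We have replaced the multiscale estimate behind \cite[Theorem 4.3]{xia} with Eq.~\eqref{swap} and one cell count. The proof in Supplement~\ref{proof} also dispenses with the triangle inequality for $W_2$ and with the neighborhood mixture distributions of \cite{xia}, and it does not use duality. From optimal transport it takes two basic facts: an optimal coupling exists, and between two lists of $k$ equally weighted points it can be taken to be a permutation.

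Several ingredients are known. The split into input sampling, neighborhood, and output sampling errors follows \cite{xia}, as does the device of moving the input while keeping the latent variable. The sign of the bias appears in \cite{papp,biswas}, and bounded differences are used in \cite{wb,chizat}. Matching within cells is one level of the dyadic construction \cite{dss,wb}. Describing a transport plan through its midpoints goes back to Minty \cite{minty} and McCann \cite{mccann}. The closest precedents for our bias estimate also compare the bias with a matching cost for one distribution, but they require the two distributions to be translates \cite[Section 1.1]{mnw} or the optimal map to be regular \cite{mbnw,papp}. We have not found the general inequality, Eq.~\eqref{bias}, in the literature.

The exponent $2/(d+4)$ is not optimal. With constants that depend on $d$, \cite[Theorem 2]{chizat} gives a faster rate, equal to $k^{-2/d}$ for $d>4$. That rate also follows from our argument if the cell count is replaced by the estimate of \cite{fg}. It would be interesting to find an analogue of Eq.~\eqref{swap} for other smooth costs.

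\section{Methods}
\subsection{Error bound for the local squared $W_2$ loss}
In this subsection, we fix the hypotheses and state the theorem.

\begin{definition}
For probability measures $\mu,\hat\mu$ on $\R^d$ with finite second moments, $W_2^2(\mu,\hat\mu)$ is the minimum of $\E\|Y-Z\|^2$ over all couplings, that is, over all joint laws of $Y\sim\mu$ and $Z\sim\hat\mu$.
\end{definition}

\begin{assumption}\label{assume}
There are finite constants $M>0$ and $L\ge0$ for which the following hold.
\begin{enumerate}
\item $\|\bm f\|\le\sqrt M$ and $\|\hat{\bm f}\|\le\sqrt M$.
\item For all $\omega$ and $\hat\omega$, the maps $\bm f(\cdot,\omega)$ and $\hat{\bm f}(\cdot,\hat\omega)$ are $L$-Lipschitz from $(D,|\cdot|_x)$ to $(\R^d,\|\cdot\|)$.
\item Each of $\omega$ and $\hat\omega$ is independent of $\bm x\sim\nu$. The samples $(\bm x_j,\omega_j,\hat\omega_j)$, $1\le j\le N$, are independent copies of $(\bm x,\omega,\hat\omega)$.
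\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{xia}, with the sampling scheme written out. They allow $\hat\omega_j$ to depend on $\omega_j$.

\begin{theorem}\label{main}
Under Assumption~\ref{assume},
\begin{equation}
\E\big|\tilde W_2^2(\bm y,\hat{\bm y})-\tilde W^{2,\e}_{2,\delta}(\bm y,\hat{\bm y})\big|
\le\frac{2M}{\sqrt N}+88M\,\E\big[N(\bm x,\delta)^{-\frac2{d+4}}\big]+8\sqrt ML\delta,
\label{new}
\end{equation}
where the expectation on the right is over the data and over $\bm x\sim\nu^\e$. In particular, the bound of \cite[Theorem 4.3]{xia},
\begin{equation}
\E\big|\tilde W_2^2(\bm y,\hat{\bm y})-\tilde W^{2,\e}_{2,\delta}(\bm y,\hat{\bm y})\big|
\le\frac{4M}{\sqrt N}+8CM\,\E\big[h(N(\bm x,\delta),d)\big]+8\sqrt ML\delta,
\label{old}
\end{equation}
holds with $C=11$, where
\[
h(k,d):=\begin{cases}2k^{-1/4}\log(1+k)^{1/2},&d\le4,\\ 2k^{-1/d},&d>4.\end{cases}
\]
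\end{theorem}

Supplement~\ref{proof} proves Eq.~\eqref{new}. Eq.~\eqref{old} follows because $k^{-2/(d+4)}\le h(k,d)$ for all $k\ge1$. Indeed, $\frac2{d+4}\ge\frac14$ for $d\le4$, $\frac2{d+4}\ge\frac1d$ for $d>4$, and $2\sqrt{\log2}>1$. The second argument of $h$ is the dimension of the output, which is called $n$ in the statement and proof in \cite{xia}.

Supplement~\ref{dependent}, which is not needed for Theorem~\ref{main}, shows that the same bounds hold under any dependence between the sequences $(\omega_j)$ and $(\hat\omega_j)$.

\section*{Data Availability}
This work uses no data.

\begin{thebibliography}{99}\small
\bibitem{dombry} C. Dombry, T. Modeste, R. Pic, Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975 (2023).
\bibitem{benezet} C. B\'en\'ezet, Z. Cheng, S. Jaimungal, Learning conditional distributions on continuous spaces. arXiv:2406.09375 (2024).
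\bibitem{xia} M. Xia, Q. Shen, A local squared Wasserstein-2 method for efficient reconstruction of models with uncertainty. arXiv:2406.06825 (2024).
\bibitem{xia2} M. Xia, Q. Shen, A generalized Wasserstein-2 distance approach for efficient reconstruction of random field models using stochastic neural networks. arXiv:2507.05143 (2025).
\bibitem{xia3} M. Xia, Q. Shen, A local Sinkhorn framework for conditional distribution reconstruction of multidimensional random fields. arXiv:2608.11613 (2026).
\bibitem{fg} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields 162, 707--738 (2015).
\bibitem{dss} S. Dereich, M. Scheutzow, R. Schottstedt, Constructive quantization: approximation by empirical measures. Ann. Inst. Henri Poincar\'e Probab. Stat. 49, 1183--1203 (2013).
\bibitem{wb} J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli 25, 2620--2648 (2019).
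\bibitem{kloeckner} B. Kloeckner, Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038 (2018).
\bibitem{chewi} S. Chewi, J. Niles-Weed, P. Rigollet, Statistical optimal transport. arXiv:2407.18163 (2024).
\bibitem{divol} V. Divol, A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126 (2021).
\bibitem{chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, G. Peyr\'e, Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS (2020), arXiv:2006.08172.
\bibitem{papp} T. P. Papp, C. Sherlock, Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627 (2022).
\bibitem{biswas} N. Biswas, L. Mackey, Bounding Wasserstein distance with couplings. arXiv:2112.03152 (2021).
\bibitem{minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346 (1962).
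\bibitem{mccann} R. J. McCann, A convexity principle for interacting gases. Adv. Math. 128, 153--179 (1997).
\bibitem{mnw} T. Manole, J. Niles-Weed, Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181 (2021).
\bibitem{mbnw} T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman, Plugin estimation of smooth optimal transport maps. arXiv:2107.12364 (2021).
\bibitem{villani} C. Villani, Optimal Transport: Old and New. Springer (2009).
\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem~\ref{main}}\label{proof}
After dividing $\bm f$, $\hat{\bm f}$, and $L$ by $\sqrt M$, we may take $M=1$. All outputs then lie in the closed unit ball $B\subset\R^d$. For two lists $a,b\in B^k$, set
\[
T(a,b):=\min_\sigma\frac1k\sum_{j=1}^k\|a_j-b_{\sigma(j)}\|^2,
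\]
where $\sigma$ runs over permutations. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem), so $T(a,b)$ is the squared $W_2$ distance between the empirical distributions of $a$ and $b$.

\paragraph{Step 1: reduction to a fixed input.}
The variables $W_2^2(\mu_{\bm x_i},\hat\mu_{\bm x_i})$ are i.i.d., lie in $[0,4]$, and have mean $\tilde W_2^2(\bm y,\hat{\bm y})$. Their variance is at most $4$, so
\begin{equation}
\E\Big|\tilde W_2^2(\bm y,\hat{\bm y})-\frac1N\sum_{i=1}^NW_2^2(\mu_{\bm x_i},\hat\mu_{\bm x_i})\Big|\le\frac2{\sqrt N}.
\label{inputs}
\end{equation}
Now condition on all the inputs and let $\bm x$ be one of them. Number the samples in its neighborhood $1,\dots,k$, where $k=N(\bm x,\delta)\ge1$, and put
\[
Y_j:=\bm f(\bm x,\omega_j),\qquad Z_j:=\hat{\bm f}(\bm x,\hat\omega_j).
\]
These points are within $L\delta$ of $\bm f(\bm x_j,\omega_j)$ and $\hat{\bm f}(\bm x_j,\hat\omega_j)$, respectively. Substituting them changes each distance by at most $2L\delta$. Since distances are at most $2$, it changes each squared distance by at most $8L\delta$. Hence
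\begin{equation}
\big|W_2^2(\mu^\e_{\bm x,\delta},\hat\mu^\e_{\bm x,\delta})-T(Y,Z)\big|\le8L\delta.
\label{freeze}
\end{equation}
Given the inputs, the pairs $(Y_j,Z_j)$ are independent, with $Y_j\sim\mu_{\bm x}$ and $Z_j\sim\hat\mu_{\bm x}$. From here on, expectations are conditional on the inputs. Write $w:=W_2^2(\mu_{\bm x},\hat\mu_{\bm x})$ and $r:=k^{-1/(d+4)}\le1$. By Eqs.~\eqref{inputs} and \eqref{freeze}, and by averaging over $\bm x=\bm x_1,\dots,\bm x_N$, it suffices to show that
\begin{equation}
\E|T(Y,Z)-w|\le88r^2.
\label{goal}
\end{equation}

\paragraph{Step 2: the fluctuation and the sign of the bias.}
Changing one pair $(Y_j,Z_j)$ affects at most two terms of any matching, so it changes $T(Y,Z)$ by at most $8/k$. Revealing the pairs one at a time therefore writes $T(Y,Z)-\E T(Y,Z)$ as a sum of $k$ orthogonal martingale increments, each bounded by $8/k$. Thus
\begin{equation}
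\E|T(Y,Z)-\E T(Y,Z)|\le8/\sqrt k\le8r^2.
\label{variance}
\end{equation}
Let $\sigma$ be the first optimal permutation for $T(Y,Z)$ in some fixed order, and let $J$ be an independent uniform index. Given $Y$ and $Z$, both $J$ and $\sigma(J)$ are uniform. So $(Y_J,Z_{\sigma(J)})$ couples $\mu_{\bm x}$ with $\hat\mu_{\bm x}$, and
\begin{equation}
\E T(Y,Z)=\E\|Y_J-Z_{\sigma(J)}\|^2\ge w.
\label{sign}
\end{equation}
This last inequality uses only the law of each individual point.

\paragraph{Step 3: exchanging partners.}
Let $\pi$ be an optimal coupling of $\mu_{\bm x}$ and $\hat\mu_{\bm x}$. Using the conditional distributions of $\pi$ and fresh randomness, give each $Y_j$ a partner $Y_j'$ and each $Z_j$ a partner $Z_j'$, so that $(Y_j,Y_j')_{j\le k}$ and $(Z_j',Z_j)_{j\le k}$ are each an i.i.d.\ sample from $\pi$. The midpoints
\[
U_j:=\tfrac12(Y_j+Y_j'),\qquad V_j:=\tfrac12(Z_j'+Z_j)
\]
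then form two i.i.d.\ samples from one distribution on $B$. By Eq.~\eqref{swap}, for all $j$ and $l$,
\begin{equation}
\|Y_j-Z_l\|^2+\|Z_l'-Y_j'\|^2\le\|Y_j-Y_j'\|^2+\|Z_l'-Z_l\|^2+2\|U_j-V_l\|^2.
\label{pair}
\end{equation}
Averaging over the pairs $(j,l)$ of an optimal matching of $U$ with $V$ and taking expectations gives
\[
\E T(Y,Z)+\E T(Z',Y')\le2w+2\,\E T(U,V).
\]
Eq.~\eqref{sign} applies to both terms on the left. Therefore
\begin{equation}
0\le\E T(Y,Z)-w\le2\,\E T(U,V).
\label{bias}
\end{equation}

\paragraph{Step 4: one partition.}
Split $B$ into $K\le r^{-d}$ Borel cells of diameter at most $6r$, as follows. If $r\ge1/3$, use a single cell. Otherwise, use the nearest-point cells of a maximal $3r$-separated subset of $B$. The open balls of radius $3r/2$ around its points are disjoint and lie in $\frac32B$, so comparing volumes gives $K\le r^{-d}$.

Let $u_c$ and $v_c$ count the points of $U$ and of $V$ in cell $c$. Both are binomial with the same parameters $(k,p_c)$, so $\E|u_c-v_c|\le2\sqrt{kp_c}$. Match as many points as possible within cells, at cost at most $36r^2$ per pair. Match the remaining $\frac12\sum_c|u_c-v_c|$ pairs arbitrarily, at cost at most $4$ per pair. By the Cauchy--Schwarz inequality and $k=r^{-d-4}$,
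\begin{equation}
\E T(U,V)\le36r^2+\frac4k\sum_c\sqrt{kp_c}\le36r^2+4\sqrt{K/k}\le40r^2.
\label{cells}
\end{equation}
Eqs.~\eqref{variance}, \eqref{bias}, and \eqref{cells} give $\E|T(Y,Z)-w|\le8r^2+80r^2$, which is Eq.~\eqref{goal}. \qed

\section{Dependence between the two latent sequences}\label{dependent}
Keep the inputs i.i.d., but suppose only that each of the sequences $(\omega_j)$ and $(\hat\omega_j)$ is i.i.d.\ and independent of the sequence of inputs. Then Eqs.~\eqref{new} and \eqref{old} still hold. Independence of the pairs $(Y_j,Z_j)$ was needed only for Eq.~\eqref{variance}, and the following argument can replace Step~2.

By Kantorovich duality \cite[Theorem 5.10]{villani}, there are continuous functions $\varphi,\psi$ on $B$ with
\[
\varphi(a)=\min_{b\in B}\big(\|a-b\|^2-\psi(b)\big),\quad
\psi(b)=\min_{a\in B}\big(\|a-b\|^2-\varphi(a)\big),\quad
\int\varphi\,\mathrm d\mu_{\bm x}+\int\psi\,\mathrm d\hat\mu_{\bm x}=w.
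\]
Each has oscillation at most $4$, so $S:=\frac1k\sum_j\varphi(Y_j)+\frac1k\sum_j\psi(Z_j)$ satisfies $\E|S-w|\le4/\sqrt k$. The function $G(a,b):=\|a-b\|^2-\varphi(a)-\psi(b)$ is nonnegative and has $\pi$-integral zero, so it vanishes $\pi$-almost everywhere. Eq.~\eqref{pair} thus gives, almost surely,
\[
0\le G(Y_j,Z_l)\le G(Y_j,Z_l)+G(Z_l',Y_j')\le2\|U_j-V_l\|^2.
\]
Minimizing the averages over matchings yields $0\le T(Y,Z)-S\le2T(U,V)$. By Eq.~\eqref{cells}, $\E|T(Y,Z)-w|\le4/\sqrt k+80r^2\le88r^2$, which is again Eq.~\eqref{goal}. \qed

\end{document}
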